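# The gain from joint block design in generalized mean square error optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the minimum of $\operatorname{tr}(DS^*QSD+I)^{-1}$ under a power constraint can be lowered when many identical blocks are designed jointly with the same average power. Here $Q$ and $D$ are nonzero Hermitian positive semidefinite matrices, and $K$ is the smaller of their ranks. Joint design helps at some power exactly when neither matrix has its $K$ largest eigenvalues all equal. The decrease in the total error per block, absolute or relative, is at most $(K-1)/(\sqrt K+\sqrt{K-1})^2<1/4$. This constant is best possible for every $K$. In contrast, the power needed to reach a given error can fall by an arbitrarily large factor.

In the limit of many blocks, the problem reduces at every power to a linear assignment problem with one parameter. The optimal eigenvector orderings can be chosen to rise in the Bruhat order, from the identity to the reversal, as the power grows. This gives a list of at most $K(K-1)/2+1$ permutations, depending on $Q$ and $D$ but not on the power, which solves the single block problem to within $1/4$ at every power.

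*AMS classification:* 15A42; 90C26; 93E10; 94A12

*Keywords:* Mean square error; Time sharing; Duality gap; Assignment problem; Bruhat order; CDMA

## 1. Introduction

This paper compares two matrix optimization problems from linear estimation. The first is the trace problem of Hager, Liu and Wong [5]:

$$F_1(P)=\min\{f(S):\ \|S\|^2\le P,\ S\in\mathbb C^{m\times n}\},\qquad f(S)=\operatorname{tr}(DS^*QSD+I)^{-1}.\tag{1.1}$$

Throughout, $\|\cdot\|$ is the Frobenius norm, $Q$ and $D$ are nonzero Hermitian positive semidefinite matrices, and $K=\min\{\operatorname{rank}Q,\operatorname{rank}D\}$. The cost $f(S)$ is the total mean square error in estimating $n$ quantities of unit variance with the signal $S$.

In the second problem, $L$ copies of the channel are designed together:

$$F_L(P)=\frac1L\min\{f_L(S):\ \|S\|^2\le LP,\ S\in\mathbb C^{Lm\times Ln}\},\tag{1.2}$$

where $f_L$ is obtained from $f$ by replacing $Q$ and $D$ with $I_L\otimes Q$ and $I_L\otimes D$. The signal may now mix the blocks and divide the power unevenly among them. Repeating one signal $L$ times shows that $F_L\le F_1$. How much smaller can $F_L$ be?

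For $D=I$, problem (1.1) is solved by water filling [10], and nothing is gained. For general $D$, the solution in [5] pairs the eigenvectors of $Q$ with those of $D$ through an unknown permutation. That permutation is determined there for small power, where it is the identity, and for large power, where it is the reversal. For other powers, a class of $K$ candidates is proposed on numerical evidence. A variant with a second noise term is studied in [6], and the ambiguity of such permutations is discussed in [13]. In a related multiuser model, Hunger and Joham [7] show that the region of attainable individual errors can be nonconvex. We have not found (1.2) analyzed for general $Q$ and $D$.

We give a formula for $F_\infty=\lim_L F_L$ and prove that

$$0\le F_1(P)-F_\infty(P)\le\theta_K^2\min\{1,F_1(P)\},\qquad \theta_K=\frac{\sqrt{K-1}}{\sqrt K+\sqrt{K-1}}.\tag{1.3}$$

The constant $\theta_K^2$ is best possible for each $K$. It equals $3-2\sqrt2$ for $K=2$ and increases to $1/4$. Thus the total error, which can be as large as $n$, never drops by as much as a quarter of the variance of one component. We also show how the optimal ordering for many blocks passes from the identity to the reversal. This solves (1.1) exactly outside at most $K(K-1)/2$ intervals of powers. Inside these intervals, we solve (1.1) only to within $\theta_K^2$.

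Several ideas in the proofs have precedents. The link between time sharing and Lagrangian duality is standard [14]. Duality gaps that do not grow with the dimension are known for separable problems [2]. For matchings with a linear budget, Berger et al. [3] combine two adjacent Lagrangian solutions and lose at most a multiple of the largest edge weight. Anderson and Smith [1] give single crossing conditions under which optimal matchings move monotonically in the quadrant order, which for permutations is the Bruhat order reversed. Our monotonicity statement is of their type. The sharp constant comes from a further fact: when two orderings that differ by one cycle are tied, their difference in power is a weighted area of a simple polygon.

Section 2 describes two settings that lead to (1.2). Section 3 solves the problem in which the power constraint is replaced by a penalty, and Section 4 analyzes ties between orderings. The ordering for arbitrary power is obtained in Section 5. Section 6 proves (1.3) and its sharpness. Section 7 compares the solution with the determinant problem and the permutation class of [5].

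## 2. Applications

### 2.1. Spreading over several symbols

In a synchronous CDMA uplink, the base station observes $y=SDx+\eta$. The vector $x$ holds independent unit variance symbols from $n$ users, the diagonal matrix $D$ holds the magnitudes of their channel gains, and the columns of $S$ are their spreading sequences. If the noise $\eta$ has covariance $Q^{-1}$, then the best linear estimate of $x$ has total error $f(S)$ [5].

Suppose that the gains stay fixed for $L$ symbol intervals, with independent noise in different intervals. Spreading every symbol over all $Lm$ chips leaves the symbol rate unchanged, and the best design with average power $P$ is given by (1.2).

### 2.2. Training with an average power constraint

In channel estimation, $S$ is a training matrix, $D^2$ is the transmit correlation matrix, and $f(S)$ is the error in the whitened channel vector [5]. If the channel is drawn independently for each packet and only the average training power is limited, then different packets may use different matrices. This is (1.2) with $S$ block diagonal. The signals that we construct are block diagonal, so this restriction does not change $F_\infty$.

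## 3. Solution of the penalized problem

Let $\lambda_1\ge\cdots\ge\lambda_m$ and $\delta_1\ge\cdots\ge\delta_n$ be the eigenvalues of $Q$ and $D$, with orthonormal eigenvectors $u_j$ and $v_i$. For $i,j\le K$, put

$$a_i=1/\delta_i,\qquad b_j=1/\sqrt{\lambda_j}.$$

Both sequences are nondecreasing. A signal is *aligned* with a permutation $\pi$ of $\{1,\dots,K\}$ if $S=\sum_{i=1}^K\sqrt{s_i}\,u_{\pi(i)}v_i^*$ with $s_i\ge0$. We call the terms of this sum *streams*. For such a signal,

$$\|S\|^2=\sum_i s_i,\qquad f(S)=n-K+\sum_i\frac{r_i^2}{r_i^2+s_i},\qquad r_i=a_ib_{\pi(i)}.$$

Let $t>0$ and $x^+=\max\{x,0\}$. Among signals aligned with $\pi$, the unique minimizer of $f(S)+t^2\|S\|^2$ has $s_i=r_i(1/t-r_i)^+$. We denote it by $S_\pi(t)$ and its power by $p_\pi(t)$. Its $i$th stream has error $\min\{1,tr_i\}$. Define

$$z_{ij}=(1-ta_ib_j)^+,\qquad w_{ij}=z_{ij}^2,\qquad W_\pi(t)=\sum_i w_{i\pi(i)},\qquad W(t)=\max_\pi W_\pi(t).$$

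Substitution gives

$$f(S_\pi(t))+t^2p_\pi(t)=n-W_\pi(t),\tag{3.1}$$

$$t^2p_\pi(t)=\sum_i z_{i\pi(i)}-W_\pi(t),\qquad W_\pi'(t)=-2t\,p_\pi(t).\tag{3.2}$$

We call $\pi$ *$t$-optimal* if $W_\pi(t)=W(t)$, and we call a pair $(i,j)$ *active* if $w_{ij}>0$. When all four pairs involved are active,

$$w_{ij'}+w_{i'j}-w_{ij}-w_{i'j'}=t(a_{i'}-a_i)(b_{j'}-b_j)\,[\,2-t(a_i+a_{i'})(b_j+b_{j'})\,].\tag{3.3}$$

The next theorem covers all signals. Its proof does not use the alignment theorem of [5].

**Theorem 3.1.** *For every $L\ge1$ and $t>0$,*

$$\min_S\ \{f_L(S)+t^2\|S\|^2\}=L\,(n-W(t)).$$

*Moreover, $\|S\|$ takes only finitely many values on the set of minimizers.*

**Proof.** First let $L=1$. The stated value is attained, by (3.1). For the lower bound, a unitary change of variables allows us to assume that $Q$ and $D$ are diagonal. Given $S$, put

$$T=Q^{1/2}SD,\qquad C=(I+T^*T)^{-1},\qquad G=CT^*,\qquad Z=GQ^{1/2}S.$$

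Then $I-ZD=C$ and $GG^*=C-C^2$, so

$$f(S)=\|I-ZD\|^2+\|G\|^2.\tag{3.4}$$

Since $\operatorname{rank}Z\le\operatorname{rank}T\le K$, there is a singular value decomposition $Z=\sum_{j=1}^K\zeta_jx_jy_j^*$ with $\zeta_1\ge\cdots\ge\zeta_K\ge0$.

Let $h_j$ be the norm of column $j$ of $G$ times the norm of row $j$ of $S$. Then $Z$ is a sum of $m$ matrices of rank at most one, with trace norms $\sqrt{\lambda_j}\,h_j$. The trace norm distance from $Z$ to the matrices of rank less than $k$ is $\sum_{j\ge k}\zeta_j$ [9]. Hence

$$\sum_{j\ge k}\zeta_j\le\sum_{j\ge k}\sqrt{\lambda_j}\,h_j,\qquad 1\le k\le K.$$

Multiply by $b_k-b_{k-1}$, where $b_0=0$, and sum over $k$. Since $b_{\min\{j,K\}}\sqrt{\lambda_j}\le1$, we obtain

$$\sum_jb_j\zeta_j\le\sum_jh_j\le\|G\|\,\|S\|.$$

This is a form of the weighted nuclear norm inequality in [8]. Let $x_{ij}$ and $y_{ij}$ be the $i$th entries of the unit vectors $x_j$ and $y_j$. It follows that

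$$\|G\|^2+t^2\|S\|^2\ge2t\|G\|\,\|S\|\ge2t\sum_jb_j\zeta_j\ge2t\sum_{i,j}b_j\zeta_j|x_{ij}||y_{ij}|.\tag{3.5}$$

Also,

$$\|I-ZD\|^2=n+\sum_j\left(\zeta_j^2\|Dy_j\|^2-2\zeta_j\operatorname{Re}y_j^*Dx_j\right).$$

Extend $z_{ij}$ to all $i\le n$ by setting $z_{ij}=(1-tb_j/\delta_i)^+$ if $\delta_i>0$ and $z_{ij}=0$ otherwise. Then $\delta_i-tb_j\le\delta_iz_{ij}$, and (3.4) and (3.5) give

$$\begin{aligned}
f(S)+t^2\|S\|^2&\ge n+\sum_{i,j}\left(\zeta_j^2\delta_i^2|y_{ij}|^2-2\zeta_j(\delta_i-tb_j)|x_{ij}||y_{ij}|\right)\\
&\ge n+\sum_{i,j}\left(\zeta_j\delta_i|y_{ij}|-z_{ij}|x_{ij}|\right)^2-\sum_{i,j}z_{ij}^2|x_{ij}|^2.
\end{aligned}\tag{3.6}$$

The numbers $|x_{ij}|^2$ form $K$ columns of a doubly stochastic matrix. By Birkhoff's theorem, the last sum is at most the largest total of $z_{ij}^2$ over assignments of the $K$ columns to distinct rows. Since $z_{ij}$ is nonincreasing in $i$, that total is $W(t)$. This proves the lower bound.

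At a minimizer, every inequality in (3.5) and (3.6) is an equality, and the squared differences in (3.6) vanish. From (3.5), $t\|S\|^2=\sum_jb_j\zeta_j$, and $|x_{ij}|=|y_{ij}|$ for all $i$ whenever $\zeta_j>0$. For such a $j$, choose $i$ with $x_{ij}\ne0$. Then (3.6) forces $\delta_i>0$ and $\zeta_j=z_{ij}/\delta_i$. Thus each $\zeta_j$, and therefore $\|S\|$, lies in a finite set.

For general $L$, apply this result to $I_L\otimes Q$ and $I_L\otimes D$. Each $a_i$ and $b_j$ now occurs $L$ times. For any pairing, the matrix that counts the pairs of type $(i,j)$ is $L$ times a doubly stochastic matrix. By Birkhoff's theorem, the largest total weight is $LW(t)$. □

Define the convex function

$$F_\infty(P)=\sup_{t>0}\ \{n-W(t)-t^2P\}.\tag{3.7}$$

Theorem 3.1 implies that

$$F_\infty(P)\le F_L(P)\le F_1(P).\tag{3.8}$$

Theorem 6.1 will show that $F_L\to F_\infty$, in agreement with the notation of Section 1.

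## 4. Ties between eigenvector orderings

For a permutation $\pi$, let $N_\pi(i,j)$ be the number of indices $l\le i$ with $\pi(l)\le j$. In the *Bruhat order*, $\pi\prec\rho$ means that $\pi\ne\rho$ and $N_\pi\ge N_\rho$ everywhere. In that case $\rho$ has more inversions than $\pi$ [4, Chapter 2]. For any array $c$, summation by parts gives

$$\sum_i\left(c_{i\pi(i)}-c_{i\rho(i)}\right)=\sum_{i,j<K}(N_\pi-N_\rho)(i,j)\,\left(c_{ij}-c_{i+1,j}-c_{i,j+1}+c_{i+1,j+1}\right).\tag{4.1}$$

In this section, we fix $t>0$ and assume that

$$a_1<\cdots<a_K\qquad\text{and}\qquad b_1<\cdots<b_K.\tag{4.2}$$

This assumption is removed in Section 5.

By Egerváry's duality theorem [11, Chapter 17], there are $\phi_i,\psi_j\ge0$ with

$$\phi_i+\psi_j\ge w_{ij},\qquad \sum_i\phi_i+\sum_j\psi_j=W(t).$$

Call $(i,j)$ *tight* if $\phi_i+\psi_j=w_{ij}$. A permutation is $t$-optimal exactly when all its pairs $(i,\pi(i))$ are tight. Its *rank* is the number of its active pairs, which is the rank of $S_\pi(t)$.

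If $(i,j)$ is tight and active and $l<i$, then

$$\phi_l\ge w_{lj}-\psi_j>w_{ij}-\psi_j=\phi_i\ge0,$$

so every tight pair in row $l$ is active. The same holds for columns. Hence a $t$-optimal permutation of rank $q$ has its active pairs in the first $q$ rows and columns, and $\phi_i=\psi_j=w_{ij}=0$ for $i,j>q$. Resetting $\pi(i)=i$ for $i>q$ changes neither the weight nor the signal.

Let $\mathcal O(t)$ be the set of $t$-optimal permutations whose inactive pairs all lie on the diagonal, and let $k$ be the largest of their ranks. We have shown that

$$\phi_1>\cdots>\phi_k\ge0,\qquad \psi_1>\cdots>\psi_k\ge0.\tag{4.3}$$

Every $t$-optimal permutation therefore has rank $k$ or $k-1$. It follows that $\mathcal O(t)$ consists of the $t$-optimal permutations that fix each $i>k$.

**Lemma 4.1.** *Assume (4.2). If $i<l\le k$ and $j_1<j<j_2\le k$, then $(i,j_1)$, $(i,j_2)$ and $(l,j)$ are not all tight.*

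**Proof.** Suppose that they are. Since $\phi_i>0$, the pair $(i,j_2)$ is active, so $b_{j_2}<1/(ta_i)$. On $[0,1/(ta_i)]$, define

$$h(b)=(1-ta_ib)^2-\left((1-ta_lb)^+\right)^2.$$

Tightness and the dual inequalities give

$$h(b_j)\le\phi_i-\phi_l\le\min\{h(b_{j_1}),h(b_{j_2})\}.$$

However, $h(b)=tb(a_l-a_i)[2-tb(a_i+a_l)]$ for $b\le1/(ta_l)$, and $h(b)=(1-ta_ib)^2$ beyond that point. Thus $h$ increases strictly up to $1/(t(a_i+a_l))$ and then decreases strictly. This contradicts the displayed inequality. □

We say that $\pi$ and $\rho$ *differ by one cycle* if $\rho^{-1}\pi$ has exactly one nontrivial cycle. The next proof uses winding numbers in the manner of height functions for planar matchings [12].

**Lemma 4.2.** *Assume (4.2). Let $\pi,\rho\in\mathcal O(t)$ differ by one cycle, and suppose that $d=t^2(p_\rho(t)-p_\pi(t))\ge0$. Then $\pi\prec\rho$ and $0<d\le\theta_K$. Moreover, for every polynomial $g$,*

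$$\Big|\sum_ig(w_{i\pi(i)})-\sum_ig(w_{i\rho(i)})\Big|\le4d\max_{[0,1]}|g''|.\tag{4.4}$$

**Proof.** For each $i$ on the cycle, draw a segment from $(i,\pi(i))$ to $(i,\rho(i))$, and continue along column $\rho(i)$ to the pair of $\pi$ in that column. This produces a closed polygon in $[1,k]^2$ whose vertices are tight. Each row and each column contains at most one side. Hence two sides can meet only at a common endpoint or at a point interior to both. Lemma 4.1 excludes the second possibility, so the polygon is simple.

Consider the ray from $(i+\frac12,j+\frac12)$ in the direction of decreasing first coordinate. Its signed number of crossings with the polygon is $(N_\pi-N_\rho)(i,j)$. Since the polygon is simple, this number is $0$ for outside points and has a constant value $\kappa=\pm1$ for inside points.

Let $\Omega$ be the union of the rectangles

$$R_{ij}=[\phi_{i+1},\phi_i]\times[\psi_{j+1},\psi_j]$$

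for which $(i+\frac12,j+\frac12)$ is inside. By (4.3), these rectangles have positive areas and disjoint interiors. Applying (4.1) to $c_{ij}=g(\phi_i+\psi_j)$ gives

$$\sum_ig(w_{i\pi(i)})-\sum_ig(w_{i\rho(i)})=\kappa\iint_\Omega g''(x+y)\,dx\,dy.\tag{4.5}$$

This also holds for $g(s)=-\sqrt s$, since the singularity at the origin is integrable. By (3.2), we obtain

$$d=\kappa\,\nu(\Omega),\qquad\text{where}\quad \nu(A)=\frac14\iint_A(x+y)^{-3/2}\,dx\,dy.$$

Therefore $\kappa=1$, $d>0$ and $\pi\prec\rho$.

It remains to bound $\nu(\Omega)$. For each rectangle $R_{ij}$ of $\Omega$, we have $N_\pi(i,j)\ge1$, so there is an $l\le i\le K-1$ with $\pi(l)\le j$. Since $\phi_l+\psi_{\pi(l)}=w_{l\pi(l)}\le1$,

$$R_{ij}\subset[0,\phi_l]\times[0,1-\phi_l].$$

Let $\xi_1\le\cdots\le\xi_{K-1}$ be $\phi_1,\dots,\phi_{K-1}$ in increasing order, and put $\xi_0=0$ and $\xi_K=1$. Then $\Omega$ is covered by the rectangles $[\xi_{l-1},\xi_l]\times[0,1-\xi_l]$, $1\le l<K$. Integration and the Cauchy–Schwarz inequality yield

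$$\begin{aligned}
d&\le\sum_{l=1}^{K-1}\left(\sqrt{\xi_l}-\sqrt{\xi_{l-1}}+\sqrt{1-\xi_l+\xi_{l-1}}-1\right)\\
&=\sum_{l=1}^K\sqrt{1-\xi_l+\xi_{l-1}}-(K-1)\\
&\le\sqrt{K(K-1)}-(K-1)=\theta_K.
\end{aligned}$$

Finally, $x+y\le1$ on $\Omega$, so its area is at most $4\nu(\Omega)=4d$. Hence (4.5) implies (4.4). □

**Lemma 4.3.** *Assume (4.2). The set $\mathcal O(t)$ has a unique element $\pi^-$ of least power and a unique element $\pi^+$ of greatest power. They are joined by a chain in $\mathcal O(t)$, increasing in both power and Bruhat order, whose consecutive members differ by one cycle. For $\tau$ close to $t$,*

$$\mathcal O(\tau)=\{\pi^-\}\ \text{ if }\tau>t,\qquad \mathcal O(\tau)=\{\pi^+\}\ \text{ if }\tau<t.$$

**Proof.** Let $\pi^-$ have least power, and let $\rho$ be another element of $\mathcal O(t)$. On any collection of nontrivial cycles of $\rho^{-1}\pi^-$, replace the values of $\pi^-$ by those of $\rho$. The result has only tight pairs and fixes each $i>k$, so it lies in $\mathcal O(t)$.

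The change in power caused by one cycle does not depend on the other cycles. It is nonnegative by the choice of $\pi^-$, and hence positive by Lemma 4.2. Switching the cycles one at a time gives an increasing chain from $\pi^-$ to $\rho$, and shows that $\pi^-$ is unique. The uniqueness of $\pi^+$ follows in the same way.

Now suppose that a permutation $\rho$ belongs to $\mathcal O(\tau)$ for a sequence of $\tau$ tending to $t$ from one side. Then $\rho$ is $t$-optimal. For every $t$-optimal $\pi$, (3.2) gives

$$0\le W_\rho(\tau)-W_\pi(\tau)=-2t(\tau-t)\left(p_\rho(t)-p_\pi(t)\right)+o(|\tau-t|).$$

Thus $\rho$ has least power if $\tau>t$, and greatest power if $\tau<t$.

Let $q$ be the rank of $\rho$ at $t$. Since $ta_ib_j\ge1$ for $i,j>q$, assumption (4.2) shows that only $(q+1,q+1)$ among these pairs can be active for $\tau$ near $t$. Hence $\rho$ fixes each $i>q$, so $\rho\in\mathcal O(t)$. As there are finitely many permutations, the last assertion follows. □

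## 5. Optimal eigenvector ordering for arbitrary power

We now let $t$ vary, and we allow repeated eigenvalues.

**Theorem 5.1.** *There are an integer $M\le K(K-1)/2$, a chain $\pi_0\prec\cdots\prec\pi_M$ from the identity to the reversal $i\mapsto K+1-i$, and numbers $\infty=t_0>t_1\ge\cdots\ge t_M>t_{M+1}=0$ with the following properties.*

(a) *The permutation $\pi_l$ is $t$-optimal for every finite positive $t\in[t_{l+1},t_l]$.*

(b) *For $1\le l\le M$, the powers $P_l^-=p_{\pi_{l-1}}(t_l)$ and $P_l^+=p_{\pi_l}(t_l)$ satisfy*

$$0\le t_l^2(P_l^+-P_l^-)\le\theta_K.$$

(c) *If $P_l^-=P_l^+$, then $W_{\pi_{l-1}}(t)=W_{\pi_l}(t)$ for all $t\ge t_l$.*

**Proof.** Assume first that (4.2) holds. For $t\ge1/(a_1b_1)$, no pair is active and $\mathcal O(t)$ contains only the identity. For $t\le1/(2a_Kb_K)$, all pairs are active, and (3.3) shows that only the reversal is $t$-optimal.

By Lemma 4.3 and compactness, $\mathcal O(t)$ has more than one element for only finitely many $t$, and it is constant between these values. Concatenate the chains of Lemma 4.3 in order of decreasing $t$. The number of inversions increases at each step, so $M\le K(K-1)/2$. Property (a) holds by construction. Lemma 4.2 gives (b) with $P_l^-<P_l^+$, so (c) is vacuous.

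In general, approximate $a$ and $b$ by vectors satisfying (4.2). Along a subsequence, the chain is fixed and $t_1,\dots,t_M$ converge to finite positive limits. Properties (a) and (b), and inequality (4.4) for each step, pass to the limit.

If $P_l^-=P_l^+$, then (4.4) shows that the weights of the pairs of $\pi_{l-1}$ and $\pi_l$ at $t_l$ have the same power sums. These weights therefore agree up to order, and so do the products $a_ib_j$ of the active pairs. No other pairs become active when $t$ increases, which proves (c). □

Let $J$ be the union of the open intervals $(P_l^-,P_l^+)$.

**Theorem 5.2.** *The chain of Theorem 5.1 determines $F_\infty(P)$ for all $P>0$ as follows.*

(a) *If $P\notin J$, then $P=p_{\pi_l}(t)$ for some $l$ and some $t\in[t_{l+1},t_l]$. The signal $S_{\pi_l}(t)$ solves (1.1), and $F_L(P)=F_\infty(P)$ for all $L$.*

(b) *On $[P_l^-,P_l^+]$, we have $F_\infty(P)=n-W(t_l)-t_l^2P$. For each $L$, the inequality $F_L(P)>F_\infty(P)$ holds at all but finitely many points of $J$.*

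(c) *The set $J$ is empty if and only if $\delta_1=\delta_K$ or $\lambda_1=\lambda_K$.*

**Proof.** Each $p_\pi$ is continuous and nonincreasing, vanishes for large $t$, and tends to infinity as $t\to0$. Hence $J$ and the ranges of the functions $p_{\pi_l}$ on $[t_{l+1},t_l]$ cover $(0,\infty)$. If $P=p_{\pi_l}(t)$ lies in one of these ranges, then (3.1) gives

$$F_1(P)\le f(S_{\pi_l}(t))=n-W(t)-t^2P\le F_\infty(P).$$

With (3.8), this proves (a).

The same argument shows that $F_1$ and $F_\infty$ both equal $n-W(t_l)-t_l^2P$ at $P=P_l^\pm$. Since $F_\infty$ is convex and lies on or above this line, it agrees with the line in between. If $F_L(P)=F_\infty(P)$ at such a point, then a solution of (1.2) is a minimizer in Theorem 3.1 for $t=t_l$, and it has $\|S\|^2=LP$. Only finitely many $P$ allow this. This proves (b).

If $a$ or $b$ is constant, then $p_\pi$ does not depend on $\pi$, and $J$ is empty. Conversely, if $J$ is empty, then parts (a) and (c) of Theorem 5.1 show that the reversal is $t$-optimal for every $t$. Let $\alpha$ and $\beta$ be the multiplicities of $a_1$ in $a$ and of $b_1$ in $b$. For $t$ just below $1/(a_1b_1)$, all active pairs have the same weight. The identity has $\min\{\alpha,\beta\}$ of them, and the reversal has $(\alpha+\beta-K)^+$. Optimality of the reversal forces $\alpha=K$ or $\beta=K$. □

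In particular, $F_\infty$ is the convex envelope of $F_1$. The function $F_1$ is itself convex exactly when $\delta_1=\delta_K$ or $\lambda_1=\lambda_K$.

## 6. The gain from joint design

**Theorem 6.1.** *For every $P>0$, there is a signal $S$, aligned with one of $\pi_0,\dots,\pi_M$, such that*

$$\|S\|^2\le P\qquad\text{and}\qquad f(S)\le F_\infty(P)+\theta_K^2.\tag{6.1}$$

*Moreover, for every $L\ge1$,*

$$0\le F_L(P)-F_\infty(P)\le\frac{\theta_K^2}{L}\qquad\text{and}\qquad F_\infty(P)\ge(1-\theta_K^2)F_1(P).\tag{6.2}$$

**Proof.** By Theorem 5.2, we may assume that $P_l^-<P<P_l^+$ for some $l$. In particular, $K\ge2$. Write $\theta=\theta_K$, $t=t_l$, $\pi=\pi_{l-1}$, $\rho=\pi_l$, and

$$d_0=t^2(P-P_l^-),\qquad d_1=t^2(P_l^+-P).$$

Theorems 5.1 and 5.2 give

$$d_0+d_1\le\theta,\qquad f(S_\pi(t))=F_\infty(P)+d_0,\qquad f(S_\rho(t))=F_\infty(P)-d_1.\tag{6.3}$$

Put $e_i=ta_ib_{\rho(i)}$. An active stream of $S_\rho(t)$ has error $e_i$. Raising this error to $e_i'\le1$ lowers $t^2s_i$ by

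$$e_i^2\left(\frac1{e_i}-\frac1{e_i'}\right)=\frac{e_i}{e_i'}\,(e_i'-e_i).\tag{6.4}$$

If $d_0\le\theta^2$, then $S_\pi(t)$ satisfies (6.1). Suppose instead that $d_0>\theta^2$. Then $t^2P>\theta^2$ and $d_1<\theta(1-\theta)$. We claim that

$$t^2p_\rho\Big(\frac t{1-\theta}\Big)=\sum_ie_i(1-\theta-e_i)^+<t^2P.\tag{6.5}$$

Let $X$ be the sum of those $e_i$ that are less than $1-\theta$. If $X\ge1-\theta$, the sum in (6.5) is at most

$$t^2P_l^+-\theta X<t^2P_l^+-d_1=t^2P.$$

If $X<1-\theta$, the Cauchy–Schwarz inequality bounds the sum by

$$(1-\theta)X-\frac{X^2}K\le(1-\theta)^2\Big(1-\frac1K\Big)=\theta^2<t^2P.$$

Here we used that the left side increases with $X$ on $[0,1-\theta]$. This proves (6.5).

By continuity, $p_\rho(\tau)=P$ for some $\tau\in[t,t/(1-\theta)]$. In passing from $S_\rho(t)$ to $S_\rho(\tau)$, each active stream has $e_i/e_i'\ge1-\theta$, and the quantities (6.4) sum to $d_1$. The total error therefore rises by at most $d_1/(1-\theta)$. By (6.3),

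$$f(S_\rho(\tau))\le F_\infty(P)+\frac{\theta\,d_1}{1-\theta}\le F_\infty(P)+\theta^2.$$

This proves (6.1).

For $L$ blocks, choose $j\in\{0,\dots,L-1\}$ so that

$$P'=LP-jP_l^+-(L-1-j)P_l^-$$

lies in $[P_l^-,P_l^+]$. Use $S_\rho(t)$ in $j$ blocks, $S_\pi(t)$ in $L-1-j$ blocks, and the signal (6.1) for the power $P'$ in the remaining block. Since $F_\infty$ is affine on this interval, the total error is at most $LF_\infty(P)+\theta^2$. With (3.8), this proves the first part of (6.2).

The second part follows from (6.1) if $F_\infty(P)\ge1-\theta^2$. Suppose that $F_\infty(P)<1-\theta^2$, and put $Y=f(S_\rho(t))$. Since $Y<1$, we have $n=K$, all streams of $S_\rho(t)$ are active, and $Y=\sum_ie_i$.

Any $t$-optimal permutation with total error below $1$ must pair $a$ and $b$ in opposite order. Indeed, if it contained pairs $(i,j)$ and $(i',j')$ with $a_i<a_{i'}$ and $b_j<b_{j'}$, then

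$$t(a_i+a_{i'})(b_j+b_{j'})\le2t(a_ib_j+a_{i'}b_{j'})<2,$$

and the exchange (3.3) would increase its weight. All oppositely ordered pairings have the same power. Since $P_l^-<P_l^+$, it follows that $f(S_\pi(t))\ge1$. By (6.3),

$$Y\ge1-\theta\qquad\text{and}\qquad d_1=F_\infty(P)-Y<\theta(1-\theta)\le\theta Y.$$

Set $e_i'=e_iY/(Y-d_1)$. Then

$$\sum_ie_i'=\frac{Y+d_1}{1-d_1^2/Y^2}\le\frac{F_\infty(P)}{1-\theta^2}<1,$$

so each $e_i'$ is an admissible error. The quantities (6.4) sum to $d_1$, so the resulting signal has power $P$. Hence $F_1(P)\le F_\infty(P)/(1-\theta^2)$. □

The two inequalities in (6.2) give (1.3). We next show that its constant cannot be lowered.

**Theorem 6.2.** *Let $m=n=K\ge2$ and $P=K(K-1)$, and let $\delta_i=\sqrt{\lambda_i}=\epsilon^{\,i-(K+1)/2}$ with $0<\epsilon<1$. Then $F_1(P)=1$, while*

$$\lim_{\epsilon\to0}F_\infty(P)=1-\theta_K^2,\qquad \limsup_{\epsilon\to0}F_2(P)\le1-\frac{K-1}{4K-2}.$$

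*Moreover, for every fixed $P'>0$, we have $F_\infty(P')<1$ when $\epsilon$ is sufficiently small.*

**Proof.** Here $a_ib_j=\epsilon^{K+1-i-j}$. The reversal, with power $s$ in each stream, has error $K/(1+s)$. Taking $s=K-1$ gives $F_1(P)\le1$.

Since $\det Q=\det D=1$, every feasible $S$ satisfies

$$\det(DS^*QSD)=\det(S^*S)\le(P/K)^K=(K-1)^K.$$

Suppose that the eigenvalues $c_i$ of $(DS^*QSD+I)^{-1}$ have sum less than $1$. Then

$$1-c_i>\sum_{j\ne i}c_j\ge(K-1)\prod_{j\ne i}c_j^{1/(K-1)}.$$

Multiplying over $i$ gives $\det(DS^*QSD)=\prod_i(1-c_i)/c_i>(K-1)^K$, a contradiction. Thus $F_1(P)=1$.

Now pair $i$ with $K-i$ for $i<K$, give each of these streams power $\epsilon$, and switch off the last stream. As $\epsilon\to0$, the power of this signal tends to $0$ and its error tends to $1$. Use it in a fraction $1-\alpha$ of the blocks. In the other blocks, use the reversal with $s$ chosen so that the average power is $P'$. The average error is an upper bound for $F_\infty(P')$, by convexity, and it tends to

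$$1-\alpha+\frac{\alpha^2K^2}{\alpha K+P'}.$$

For small $\alpha>0$, this is less than $1$, which proves the last assertion. For $P'=P$, it equals

$$1-\frac{(K-1)\,\alpha(1-\alpha)}{K-1+\alpha}.$$

The choice $\alpha=1/2$ needs only two blocks and gives the bound for $F_2$. The choice $\alpha=\theta_K$ gives $1-\theta_K^2$, and Theorem 6.1 supplies the matching lower bound. □

Thus two blocks already come arbitrarily close to the gain $1/4$ when $K$ is large. Also, in these examples, many blocks reach the error $F_1(P)$ with an arbitrarily small fraction of the power $P$, even when $K=2$.

## 7. Solution comparison

### 7.1. The determinant problem

By [5, Theorem 6.1], the maximum of $\log\det(DS^*QSD+I)$ subject to $\|S\|^2\le P$ equals the maximum of $\sum_{i\le K}\log(1+\lambda_i\delta_i^2s_i)$ subject to $s_i\ge0$ and $\sum_i s_i\le P$. With $L$ blocks, each term occurs $L$ times. By concavity, the optimal value per block is unchanged. Hence joint design never increases the sum capacity, although it can lower the mean square error.

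### 7.2. Classes of permutations

The bound on $M$ in Theorem 5.1 is attained. Choose $a_1<\cdots<a_K<2a_1$ with distinct pairwise sums, and let $b_j=1+\epsilon j$. For fixed $t<1/a_K$,

$$W_\pi(t)=\sum_i(1-ta_i)^2-2\epsilon\sum_i\pi(i)\,ta_i(1-ta_i)+O(\epsilon^2).$$

Suppose that $t$ differs from each threshold $1/(a_i+a_{i'})$, $i<i'$. By the rearrangement inequality, the $t$-optimal permutation is unique for small $\epsilon$, and it has $\pi(i)>\pi(i')$ exactly when $t(a_i+a_{i'})<1$. The thresholds divide $(0,1/a_K)$ into $K(K-1)/2+1$ intervals. Choosing one $t$ in each gives that many distinct permutations, all of which must belong to the chain.

The class proposed in [5] consists of the $K$ permutations that reverse an initial segment and fix the other indices. It has no additive error bound independent of the dimension. To see this, take $K=3$ in the preceding example, and choose $t$ so that $\pi=(3,1,2)$, in one-line notation, is the unique $t$-optimal permutation. Its matrix is not symmetric. Hence the maximum of $\sum_{i,j} w_{ij}B_{ij}$ over symmetric doubly stochastic matrices $B$ is $W(t)-c$ for some $c>0$.

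Now regard $I_L\otimes Q$ and $I_L\otimes D$ as the data of a single problem (1.1) of dimension $3L$, with power $Lp_\pi(t)$. Every permutation in the class is an involution, so its matrix of pair counts is symmetric. By (3.1), every feasible signal aligned with it misses the optimum by at least $cL$. The chain of Theorem 5.1 misses by less than $1/4$ on every instance.

### 7.3. Monotonicity for one block and for many

Under (4.2), the rank of the signals in the chain constructed above never decreases as the power grows. This is clear while the permutation is fixed. At a step $\pi\prec\rho$ in $\mathcal O(t)$, both ranks are $k$ or $k-1$. If $\rho$ has rank $k-1$, then $(k,k)$ is inactive and

$$N_\pi(k-1,k-1)\ge N_\rho(k-1,k-1)=k-1.$$

This forces $\pi(k)=k$, so $\pi$ also has rank $k-1$.

Growth of the rank with the power is used as motivation in [5, Section 7], but it can fail for a single block. Take $m=n=K=4$, $t=1$, and

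$$a=\left(\tfrac1{19},\tfrac12,\tfrac9{10},1\right),\qquad b=\left(\tfrac47,\tfrac67,\tfrac9{10},1\right).$$

The vectors

$$\phi=\left(\tfrac{324}{361},\ \tfrac{16}{49}-\tfrac1{40},\ \tfrac{64}{1225}-\tfrac1{40},\ 0\right),\qquad \psi=\left(\tfrac9{49}+\tfrac1{40},\ \tfrac1{40},\ \tfrac1{100},\ 0\right)$$

satisfy $\phi_i+\psi_j\ge w_{ij}$, with equality exactly on $\{2,3\}\times\{1,2\}$ and $\{1,4\}\times\{3,4\}$. Hence there are four $1$-optimal permutations. They are listed below, with $p$ denoting the power of the first.

| Permutation | Power | Rank |
|---|---|---|
| $(3,1,2,4)$ | $p$ | 3 |
| $(4,1,2,3)$ | $p+9/95$ | 4 |
| $(3,2,1,4)$ | $p+4/35$ | 3 |
| $(4,2,1,3)$ | $p+9/95+4/35$ | 4 |

At each of these powers, a solution of (1.1) must use all the power and minimize the penalized cost of Theorem 3.1. The corresponding $S_\pi(1)$ is therefore the only aligned solution. Since $9/95<4/35$, an increase in power switches off a stream.

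## 8. Conclusions

For Hermitian positive semidefinite $Q$ and $D$, the least mean square error per block, over any number of identical blocks, has the infimum (3.7). It is approached by time sharing between at most two aligned signals, whose permutations are neighbors in a Bruhat chain from the identity to the reversal. Mixing the blocks brings no further gain in the limit.

Joint design helps at some power exactly when $\lambda_1>\lambda_K$ and $\delta_1>\delta_K$. The supremum of the gain, absolute or relative, is $\theta_K^2<1/4$. The same number is the worst duality gap of the trace problem (1.1). Consequently, a maximization over one variable, with a linear assignment problem at each evaluation, gives the optimal value of (1.1) to within $1/4$ in every dimension.
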